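\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\env}{\mathrm{env}}

\title{Selfish Strategies in $k$-Seat Ranked Choice Voting:\\
A SETH-Tight $k^n$ Bound, and Reversals That Survive Polling Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest campaign in a ranked choice election is purely selfish: turn out $b$ new voters who rank only you. Deshpande, Garg and Jacobson single it out as the vote-addition strategy that is safe under uncertainty, and with one seat, binary search finds the least winning $b$. We determine how much of this survives with a fixed number $k\ge2$ of seats and $n$ candidates, under the Single Transferable Vote with partial rankings, the Droop quota and exact weighted inclusive Gregory transfers. Algorithmically, with ballot counts written in binary, we find the least winning $b$ in time $k^n$ times a polynomial. Under the Strong Exponential Time Hypothesis (SETH) the base $k$ is optimal, even for approximation within an exponential factor. Theoretically, the worst-case number of times that the candidate's fate reverses as $b$ grows is $n^{1+o(1)}k^n$. It is $\Theta(nk^n)$ for two or three seats, while five or more seats force an extra factor of at least inverse Ackermann order. Finally, with the number of candidates unrestricted, the worst-case number of reversals that persist under errors in an $\varepsilon$ fraction of the ballots is $\Theta(1/\varepsilon)$.
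\end{abstract}

\section{Introduction}

Ranked Choice Voting (RCV) fills $k$ seats by the Single Transferable Vote (STV). A candidate who reaches a quota is elected and passes on her surplus. When nobody reaches it, the weakest candidate is eliminated and passes on all of his votes. These transfers make it hard to tell from a poll what a campaign should do. Deshpande, Garg and Jacobson \cite{DGJ} formalize the question as one of adding the fewest ballots that win a seat. With $n$ candidates there are $n!\,2^{n-1}$ round-by-round outcomes, which they call \emph{structures}, and they show how to prune the search over structures on real data.

One strategy has a special place in their analysis. A \emph{purely selfish} candidate adds ballots that rank her alone. Helping a spoiler can be cheaper but may backfire if the poll is wrong, and they argue that selfish ballots cannot backfire \cite[Proposition 5.6]{DGJ}.\footnote{Their formal notion of benefit asks only that the candidate's tally rise in some round, which selfish ballots always achieve. We study the stronger property invoked in their proof, that the candidate is not eliminated any earlier, in the form that matters to a campaign: whether she gets a seat.} Their later study of 110 US elections finds that self-support is typically optimal as well \cite{DGJ2}. It also looks like the easy case computationally, since there is only a number to choose.

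How far do this safety and simplicity extend? With one seat both hold. With several seats, it has been known since Woodall \cite{Woodall} that a candidate's own supporters can unseat her: they raise the quota, which shrinks another candidate's surplus and changes an elimination. Table~\ref{tab:ex} illustrates the mechanism. We ask what this effect costs an optimal algorithm, how it depends on the number of seats, and whether it is confined to near-ties that no poll could detect.

\begin{table}[ht]
\centering
\begin{tabular}{cccccll}
\toprule
Added $[P]$ ballots & Quota & $A$ & $C$ & $P$ & Next event & Fate of $P$\\
\midrule
0 & 100 & 75 & 65 & 57 & $P$ is eliminated & loses\\
15 & 105 & 70 & 65 & 72 & $C$ is eliminated, electing $P$ & wins\\
45 & 115 & 60 & 65 & 102 & $A$ is eliminated, electing $C$ & loses\\
66 & 122 & 53 & 65 & 123 & $P$ is elected & wins\\
\bottomrule
\end{tabular}
\caption{Two seats, with 130 ballots $[W,A,C]$, 45 ballots $[A,C]$, 65 ballots $[C,P]$ and 57 ballots $[P]$. In each row $W$ is elected first, and tallies are shown after her surplus is transferred.}
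\label{tab:ex}
\end{table}

We work in the model of \cite{DGJ} with any fixed $k\ge2$. Our contributions are as follows.

\textbf{Algorithmic framework.} We compute all winning selfish additions in time $k^n$ times a polynomial (Theorem~\ref{thm:alg}), and prove a matching lower bound when ballot counts are in binary (Theorem~\ref{thm:hard}). Under SETH, no pruning or other technique lowers the base $k$, even if it may miss the optimum by an exponential factor. Nor can it substantially beat trying every number of ballots up to the budget. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time preprocessing shrinks every instance to size polynomial in $n$. The lower bound uses the surplus transfers as memory. Ballot weights record \emph{between which two wins} each loser was eliminated, so that one candidate stores one $k$-valued digit.

\textbf{Analysis under perfect information.} The largest number of reversals of a candidate's fate, as her selfish ballots are added one by one, is $n^{1+o(1)}k^n$ (Theorem~\ref{thm:count}). It is $\Theta(nk^n)$ for $k=2,3$. This formula fails for every $k\ge5$, where we construct $\Omega(n\alpha(n)k^n)$ reversals, with $\alpha$ the inverse Ackermann function.

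\textbf{Analysis under imperfect information.} Suppose that we count only those outcomes which withstand arbitrary errors in an $\varepsilon$ fraction of the ballots. Opposite outcomes must then be well separated, which leaves room for $O(1/\varepsilon)$ reversals. We construct elections with $O(\varepsilon^{-1/2})$ candidates that attain this order (Theorem~\ref{thm:robust}).

\medskip
These are worst-case results, and they do not conflict with the practical success of pruning in \cite{DGJ,DGJ2}. They show that this success must depend on the data, even for the simplest strategy.

\subsection{Related literature}

Woodall \cite{Woodall} calls the safety of selfish ballots \emph{mono-add-plump}. Violations occur in Scottish local elections \cite{MG}: in one Edinburgh ward in 2022, a loser would have won with two fewer ballots ranking him alone. McCune \cite{McCune} gives a worst-case analysis of involvement paradoxes in STV. Graham-Squire, Jones and McCune \cite{GJM} show that removing single-choice ballots can replace the entire committee, and exhibit the effect of such ballots on the quota. These are the closest earlier works on the phenomenon. Our subject is its sharp computational and combinatorial cost.

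Manipulating STV and computing its margin are NP-hard \cite{BO,CSL,Xia}, and the margin is also hard to approximate \cite{HMSV}. Blom et al.\ \cite{Blom} give practical methods for multi-winner margins. In those hardness results the manipulator must choose rankings, or ballots to alter. Here the ballot is fixed and the problem is easy with one seat, so the hardness has to come from the quota.

Our constructions build on several known ideas. Csar et al.\ \cite{Csar} embed computations in an STV count to prove that winner determination is P-complete. Saari \cite{Saari} shows that plurality rankings on different candidate sets can be prescribed independently. Cancelling unwanted effects with symmetric ballots goes back to McGarvey \cite{McGarvey}. We also use the standard connection between lower envelopes and Davenport--Schinzel sequences \cite{AS}.

\section{Model}

\subsection{Notation and framework}

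An election has $n$ candidates, $k<n$ seats and $N\ge1$ ballots, each a strict ranking of some of the candidates. A candidate $p$ adds $b\ge0$ ballots $[p]$, and we call $b$ her \emph{addition}. As in \cite{DGJ}, the quota is
\[
Q=1+\frac{N+b}{k+1}.
\]
Every ballot starts with weight $1$ and is held by its highest-ranked active candidate, if there is one. A candidate's tally is the weight that she holds. One candidate leaves in each round.
\begin{enumerate}
\item If the largest tally $V$ is at least $Q$, its owner wins the round and takes the highest free position in the final order. The weights of her ballots are multiplied by $1-Q/V$.
\item Otherwise the candidate with the least tally is eliminated and takes the lowest free position.
\end{enumerate}
Ties follow a fixed priority order, and the first $k$ positions are elected. Whether $p$ is elected is her \emph{fate}.

Each round win removes weight at least $Q$, so there are at most $k$ round winners, and all are elected. If $b\ge(N+k+1)/k$, then $p$ starts with a quota and is elected. Hence the least winning addition, $\opt$, exists. Throughout, $k$ is fixed and implicit constants may depend on it.

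For $k=1$, a candidate with a quota has a majority, so the winner is the last survivor of repeated elimination. If that is $p$, another ballot $[p]$ changes no elimination. The winning additions are thus exactly those with $b\ge\opt$, and binary search finds $\opt$. From now on $k\ge2$.

\subsection{Structural properties of the count}

We need one lemma that limits what a selfish addition can do, and one that exploits it. A \emph{state} is a tuple $(L_0,w_1,L_1,\dots,w_j,L_j)$. It lists the round winners so far and the sets of candidates eliminated before, between and after their wins. A state is \emph{open} if $p$ is active and $j\le k-1$. The decisions made at open states determine the fate of $p$.

\begin{lemma}\label{lem:states}
Fix an election and $p$. Over all additions $b$, only $O(k^n)$ open states are reached. At each of them, the tallies and the quota can be written as polynomials in $b$ of degree at most $2^{k-2}$, divided by a common denominator that is positive whenever the state is reached. The polynomials are computable in polynomial time.
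\end{lemma}

\begin{proof}[Proof Sketch]
The eliminations before the first win follow a fixed order. Each other candidate either leaves in one of $k-1$ later periods or stays active, and each new winner is one of at most $k$ contenders. Each surplus transfer after the first doubles the degree. See Appendix~\ref{app:states}.
\end{proof}

Our second lemma turns the following kind of elimination procedure into an election.

\begin{definition}\label{def:program}
A \emph{program} has $\ell\ge k+2$ \emph{minor} candidates, among them \emph{triggers} $t_1,\dots,t_{k-1}$ and \emph{terminals} $y,z$. A run eliminates minor candidates one at a time. It starts in phase $1$, and for $i\le k-2$ the elimination of $t_i$ ends phase $i$. For $1\le i\le k-1$, let $X_{a,i}=1$ if $a$ has already been eliminated, in a phase numbered at most $i$, and let $X_{a,i}=0$ otherwise.

Each minor candidate $c$ has a \emph{score} $s_c(X,x)$, a polynomial with integer coefficients. On an integer input $x$, the run repeatedly eliminates the remaining minor candidate of least score. It \emph{accepts} on eliminating $y$ and \emph{rejects} on eliminating $z$. The run is \emph{valid} if the least score is always attained uniquely, and $t_1,\dots,t_{k-1}$ are eliminated in this order before it halts.

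The program is \emph{admissible} if every monomial $x^e\mu(X)$ with $e\ge2$ is divisible by $X_{t_{k-1},k-1}$ and contains at most $k-1-e$ variables $X_{a,i}$ with $i\le k-2$.
\end{definition}

\begin{lemma}\label{lem:sim}
Fix an admissible program and an integer $M\ge1$. For every sufficiently large integer $D$ there is a $k$-seat election with $\ell+k$ candidates that has the following property. For each $x\in\{0,\dots,M\}$ with a valid run, the addition $Dx$ elects $p$ if and only if the run accepts.

If the scores are affine in $x$, then every $D\ge1$ works. If they also have degree at most a constant $q$ in $X$, then every ballot ranks at most $k+q$ candidates, and the election is computable in time polynomial in the program's length, $\log M$ and $\log D$.
\end{lemma}

\begin{proof}[Proof Sketch]
We add $p$ and $k-1$ \emph{leaders} $w_1,\dots,w_{k-1}$. Leader $w_1$ wins at once, and her transfer value carries the input. Eliminating $t_i$ elects $w_{i+1}$. Once $a$ and $w_{i+1}$ have both left, the ballots $[a,c]$ and $[a,w_{i+1},c]$ differ in weight exactly when $a$ left first. Their difference therefore reads $X_{a,i}$. Inclusion--exclusion produces all the required monomials, and symmetric ballots remove the negative multiplicities. See Appendix~\ref{app:sim}.
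\end{proof}

\section{Algorithmic Framework}

An instance $I$ of \textsc{Selfish Addition} consists of an election, a candidate $p$ and a budget $B$. It asks whether $\opt\le B$. The election is given as a list of distinct ballots, and their counts and $B$ are written in binary. This matches the running times in \cite{DGJ}, which depend on the number of distinct ballots and on $\log B$. The convention matters: if voters are listed one by one, trying every addition takes polynomial time.

\subsection{Sweeping over the additions}

\begin{theorem}\label{thm:alg}
For fixed $k\ge2$, the set of winning additions, and hence $\opt$, can be computed as a list of intervals in time $k^n|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Start at $b=0$ and run the count. At each open state visited, form the $O(n^2)$ pairwise differences of the polynomials of Lemma~\ref{lem:states}. By real root isolation, find the least integer $b'>b$ at which one of these differences has a sign (positive, zero or negative) other than its sign at $b$. Put $b'=\infty$ if there is none. All additions in $[b,b')$ give $p$ the same fate. Continue from $b'$ until the addition is at least $(N+k+1)/k$.

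Charge each jump to a state and a difference that caused it. A polynomial of degree at most $d=2^{k-2}$ has different signs at $b'-1$ and $b'$ for at most $2d$ integers $b'$. There are therefore $O(n^2k^n)$ jumps, and each takes polynomial time.
\end{proof}

\subsection{Limits on reducing the search space}

To match this bound, we make the count decode its input into $k$-valued digits. Take minor candidates $a_1,\dots,a_r$ together with the triggers and terminals, so that Lemma~\ref{lem:sim} gives $n=r+2k+1$. A \emph{labeling} is a map $\varphi:\{1,\dots,r\}\to\{1,\dots,k\}$. A run \emph{produces} $\varphi$ if the following holds just after $t_{k-1}$ is eliminated: each $a_h$ with $\varphi(h)<k$ has been eliminated in phase $\varphi(h)$, and each $a_h$ with $\varphi(h)=k$ remains.

\begin{lemma}\label{lem:decode}
Let $r,U\ge1$ be integers. There are integer polynomials $s_c^0(X,x)$, affine in $x$ and of total degree at most $2$, an integer affine form $\xi(X,x)$, and distinct multiples $x_\varphi$ of $U$ in $[0,U2^{(k-1)r})$, such that the following holds for any integer polynomials $F_c$, called \emph{final scores}. Put $s_c=s_c^0+X_{t_{k-1},k-1}F_c$.
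\begin{enumerate}
\item On every integer input, the run eliminates all triggers in order, with unique least scores and without halting. It thus produces some labeling, and from then on $s_c=F_c$.
\item On input $x_\varphi+\xi_0$ with $0\le\xi_0<U$, it produces $\varphi$, and $\xi=\xi_0$ at that moment.
\end{enumerate}
The $s_c^0$ are computable in time polynomial in $r$ and $\log U$.
\end{lemma}

\begin{proof}[Proof Sketch]
Each pair of a phase and a candidate $a_h$ gets its own binary digit. The scores select the leading digit of the part of the input not yet read. See Appendix~\ref{app:decode}.
\end{proof}

SETH \cite{IP} states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $r$ variables cannot be solved in time $(2-\delta)^r$ times a polynomial. We use two published results.
\begin{itemize}
\item Under SETH, for all $k\ge2$ and $\delta>0$ there is a $q$ such that satisfiability of $q$-ary constraints on $r$ variables with values in $\{1,\dots,k\}$ cannot be decided in time $(k-\delta)^r$ times a polynomial (Lampis \cite[Theorem 2]{Lampis}).
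\item For $q\ge3$ and $\delta>0$, no polynomial-time reduction maps $q$-SAT on $r$ variables to instances of any problem with $O(r^{q-\delta})$ bits, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Dell and van Melkebeek \cite{DvM}).
\end{itemize}

\begin{theorem}\label{thm:hard}
Fix $k\ge2$, $0<\delta<1$ and an integer $c\ge1$, and let ballot counts be written in binary.
\begin{enumerate}
\item[(a)] \textsc{Selfish Addition} is NP-complete, and approximating $\opt$ within a factor $2^{n^c}$ is NP-hard, even if every ballot ranks at most $k+4$ candidates.
\item[(b)] Under SETH, with no restriction on ballot length, neither problem can be solved in time $(k-\delta)^n|I|^{O(1)}$, and \textsc{Selfish Addition} cannot be solved in time $B^{1-\delta}|I|^{O(1)}$.
\item[(c)] Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time reduction maps \textsc{Selfish Addition}, with unrestricted ballot length, to instances of any problem with $O(n^c)$ bits.
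\end{enumerate}
\end{theorem}

\begin{proof}
Take a system of $q$-ary constraints on $r$ variables with values in $\{1,\dots,k\}$. Put $X_{a,0}=0$ and $X_{a,k}=1$. When a run has produced $\varphi$, the indicator of $\varphi(h)=i$ is $X_{a_h,i}-X_{a_h,i-1}$. The number $v$ of constraints that $\varphi$ violates is thus a polynomial of degree at most $q$ in $X$.

Apply Lemma~\ref{lem:decode} with $U=1$, $F_y=2v-1$, $F_z=0$ and all other final scores equal to $1$. Every run is valid, and it accepts exactly when its labeling satisfies all constraints. The scores are affine in $x$ and have degree at most $q+1$ in $X$. Apply Lemma~\ref{lem:sim} with $D=1$ and $M=2^{(k-1)r+n^c}$. For fixed $q$ we obtain in polynomial time an election with $n=r+2k+1$ candidates and ballots of length at most $k+q+1$, in which
\[
\text{satisfiable}\ \Longrightarrow\ \opt<2^{(k-1)r},
\qquad
\text{unsatisfiable}\ \Longrightarrow\ \opt>2^{n^c}\,2^{(k-1)r}.
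\]
Since $n=r+O(1)$, Lampis's theorem gives the first assertion of (b).

A $q$-SAT formula is such a system if the value $k$ means true and all other values mean false. The case $q=3$ gives the hardness in (a). Membership in NP holds because a count with at most $k$ surplus transfers takes polynomial time. Taking $q=c+2$ gives (c).

Finally, a satisfiable formula has a satisfying labeling with values in $\{k-1,k\}$. For such labelings $x_\varphi<2^r$ (Appendix~\ref{app:decode}), so we may take $B=2^r$. A running time of $B^{1-\delta}|I|^{O(1)}$ would solve $q$-SAT in time $2^{(1-\delta)r}$ times a polynomial for every $q$, contradicting SETH.
\end{proof}

\section{Theoretical Analysis of Selfish Strategies}

We now turn to bounds that need no complexity assumption.

\subsection{Reversals under perfect information}

A \emph{reversal} is a value $b$ such that the additions $b$ and $b+1$ give $p$ different fates. Let $R(n,k)$ be the largest number of reversals in an election with $n$ candidates and $k$ seats, with any number of voters.

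Let $\lambda_d(n)$ be the greatest length of a sequence over $n$ symbols that has no equal neighbors and no alternation of length $d+2$ between two symbols. Then $\lambda_1(n)=n$ and $\lambda_2(n)=2n-1$, and $\lambda_d(n)\le n\,2^{\alpha(n)^{O(1)}}$ for fixed $d$ \cite{ASS,AS}. Let $\env_d(\nu)$ be the greatest number of pieces in the pointwise minimum of $\nu$ real polynomials of degree at most $d$. Tangents to a parabola give $\env_1(\nu)=\nu$. A construction of Shor, reported in \cite{AS}, gives $\env_4(\nu)=\Omega(\nu\alpha(\nu))$.

\begin{theorem}\label{thm:count}
For fixed $k\ge2$, as $n\to\infty$,
\[
\Omega\bigl(k^n\,\env_{k-1}(\lfloor n/(4k)\rfloor)\bigr)\ \le\ R(n,k)\ \le\ O\bigl(k^n\,\lambda_{2^{k-2}}(n+1)\bigr).
\]
Hence $R(n,k)=n^{1+o(1)}k^n$. Moreover, $R(n,k)=\Theta(nk^n)$ for $k=2,3$, and $R(n,k)=\Omega(n\alpha(n)k^n)$ for $k\ge5$.
\end{theorem}

\begin{proof}[Proof Sketch]
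For the upper bound, the decision at an open state follows the envelopes of the polynomials in Lemma~\ref{lem:states}. For the lower bound, we decode a labeling and feed the unread part of the input to a family of polynomials with many envelope pieces. The next elimination follows their envelope and decides the fate of $p$. Admissibility lets the same $k-1$ surplus transfers both store the labeling and supply degree $k-1$. See Appendix~\ref{app:count}.
\end{proof}

\subsection{Reversals under imperfect information}

The elections above are decided by very small differences in tallies. One might hope that selfish ballots are safe at the resolution of a poll.

\begin{definition}
An addition $b$ is \emph{$\varepsilon$-stable} if the fate of $p$ under $b$ is unchanged whenever at most $\varepsilon N$ ballots in total are added to or deleted from the original election. Let $R_\varepsilon(k)$ be the largest $t$ such that some $k$-seat election has $\varepsilon$-stable additions $b_0<\dots<b_t$ with alternating fates.
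\end{definition}

\begin{theorem}\label{thm:robust}
For fixed $k\ge2$, we have $R_\varepsilon(k)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$. The lower bound is attained with $O(\varepsilon^{-1/2})$ candidates.
\end{theorem}

\begin{proof}[Proof Sketch]
Stable additions with different fates are more than $\varepsilon N$ apart, which gives the upper bound. For the lower bound, the count locates the addition by binary search, and the last bit decides the fate of $p$. A bit is stored by eliminating half of a pool of candidates. While many candidates remain, the least tally is small and responds only weakly to the quota, so comparisons are coarse. We therefore alternate between two pools. When $u$ possibilities remain, only $O(\sqrt u)$ candidates do, and the resulting losses in precision form a convergent series. See Appendix~\ref{app:robust}.
\end{proof}

\section{Conclusion}

With one seat, the selfish strategy is safe and can be optimized by binary search. With a fixed number $k\ge2$ of seats, the best base of the running time is exactly $k$ under SETH, and the candidate's fate can reverse as often as polling error allows, up to a constant factor.

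Two gaps remain. For $k\ge4$, our bounds on $R(n,k)$ differ by a factor that depends only on $\alpha(n)$, and we do not know whether $R(n,4)=\Theta(n4^n)$. The constant in our lower bound on $R_\varepsilon(k)$ is very small, so it does not predict behavior at ordinary polling errors. For a given poll, Theorem~\ref{thm:alg} finds all the winning intervals, which tell a multi-winner campaign more than a single distance from winning does.

\appendix

\section{Model: Details}

\subsection{Proof of Lemma~\ref{lem:states}}\label{app:states}

\emph{Number of states.} Before the first win, and while $p$ is active, the tallies of the other candidates do not depend on $b$. A round that leads to another open state either eliminates the weakest of them or elects the strongest. So at most $n$ open states with $j=0$ are reached, and for $j\ge1$ the pair $(L_0,w_1)$ is determined by $e=|L_0|$.

Weights never exceed $1$. A candidate other than $p$ who wins at a given open state must therefore be the top active choice on more than $N/(k+1)$ original ballots. At most $k$ candidates qualify, and they are determined by the state.

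Now fix $e$ and $j\ge1$. Label the $n-e-2$ candidates outside $L_0\cup\{w_1,p\}$, using $i$ for the members of $L_i$ and $k$ for all others. These labels, together with one of at most $k$ choices for each of $w_2,\dots,w_j$ in turn, determine the state. The number of open states reached is at most
\[
n+\sum_{e\ge0}\ \sum_{j=1}^{k-1}k^{n-e-2}\,k^{j-1}=O(k^n).
\]

\emph{Degrees.} Let $V_i$ be the winning tally of $w_i$. The weight of a ballot is the product of $1-Q/V_i$ over those $w_i$ who held it when they won. This set of winners is determined by the state.

For $j=0$ the tallies and the quota are affine in $b$. For $j\ge1$ we claim that all weights have numerators of degree at most $2^{j-1}$ over a common denominator $\Delta_j$ of degree at most $2^{j-1}-1$. For $j=1$ take $\Delta_1=1$, since $V_1$ does not depend on $b$. For the inductive step write $V_{j+1}=P/\Delta_j$ with $\deg P\le2^{j-1}$, and put $\Delta_{j+1}=\Delta_jP$. Each numerator is multiplied either by $P$ or by $P-Q\Delta_j$, which proves the claim. Whenever the state is reached, $V_{j+1}\ge Q>0$, so $\Delta_{j+1}>0$ by induction.

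The numerators $b\Delta_j$ of the added ballots and $Q\Delta_j$ of the quota obey the same degree bound. Since $j\le k-1$ is bounded, all coefficients have polynomial length and are computable in polynomial time. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

The candidates are the minor ones, $p$, and the leaders $w_1,\dots,w_{k-1}$. Call a moment of the count \emph{regular} if $w_1$ won the first round, the winners so far are $w_1,\dots,w_j$ in this order, and everyone else who has left is an eliminated minor candidate. Define $X$ by taking the phase of an elimination to be the number of leaders elected before it. Let $V_i$ be the winning tally of $w_i$. Put $\rho_i=Q/V_i$ for $i\le j$ and $\rho_i=1$ for $i>j$. Steps 1--3 concern regular moments.

\medskip\noindent\textbf{Step 1: one monomial.}
Since $X_{a,i}X_{a,i'}=X_{a,\min(i,i')}$, any monomial in $X$ can be written as
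\[
\mu=\prod_{i=1}^{k-1}\prod_{a\in A_i}X_{a,i}
\]
with disjoint sets $A_i$. Let $c$ be a minor candidate outside these sets. (If $c$ belongs to one, then $\mu=0$ while $c$ is active, and we omit the monomial from her score.) For $T\subseteq\{1,\dots,k-1\}$, let $\beta_T$ be the ballot
\[
[\,w_1,A_1,w_2,A_2,\dots,w_{k-1},A_{k-1},c\,]
\]
with the leaders $w_i$, $i\notin T$, deleted. Each $A_i$ is listed in a fixed order. Let $\beta_T'$ be the same ballot without $c$. For $1\le i\le k$, let $\chi_i$ be the product of $X_{a,i-1}$ over $a\in A_1\cup\dots\cup A_{i-1}$.

The formal difference $\beta_T-\beta_T'$ contributes nothing to any active minor candidate other than $c$. While $c$ is active, it contributes to her the amount
\[
\chi_k\prod_{i\in T}(1-\rho_i\chi_i).
\]
Indeed, the ballot can reach $c$ only if $\chi_k=1$. In that case a leader $w_i$ on it who is still active blocks it, and correspondingly $\rho_i=\chi_i=1$. A leader $w_i$ on it who has been elected held it at her election exactly when $\chi_i=1$.

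Let $J_\mu=\{i:2\le i\le k-1,\ A_{i-1}\neq\emptyset\}$. For any $J$ with $J_\mu\subseteq J\subseteq\{1,\dots,k-1\}$, the combination $\sum_{T\subseteq J}(-1)^{|T|}(\beta_T-\beta'_T)$ contributes to $c$ the amount
\begin{equation}\label{eq:mono}
\chi_k\prod_{i\in J}\rho_i\chi_i=\mu\prod_{i\in J}\rho_i .
\end{equation}
To see the equality, note that $\mu=1$ forces every $\chi_i=1$. Conversely, $\chi_{i+1}=1$ forces $X_{a,i}=1$ for all $a\in A_i$.

\medskip\noindent\textbf{Step 2: the scores.}
Let $H>M$ be an integer to be chosen. Put
\[
G=(1-\rho_1)\rho_2\cdots\rho_{k-1},\qquad
x_1=\frac1{1-\rho_1}-H,\qquad
x_i=H^2-\frac{H^2-H}{\rho_i}\quad(i\ge2).
\]
Step 4 will ensure $\rho_1<1$, so that $G>0$. For each monomial $x^e\mu$ of a score, choose a set $E\subseteq\{1,\dots,k-1\}\setminus J_\mu$ of size $e$, with $1\in E$ if $e\ge1$. This is always possible for $e\le1$, and is possible by admissibility for $e\ge2$. Let $\hat s_c$ be obtained from $s_c$ by replacing each $x^e$ with the corresponding product $\prod_{i\in E}x_i$.

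We have $(1-\rho_1)x_1=1-H+H\rho_1$, and $\rho_ix_i=H^2\rho_i-H^2+H$ for $i\ge2$. Hence $G\mu\prod_{i\in E}x_i$ is an integer combination of expressions \eqref{eq:mono}. Summing over monomials and candidates, we get an integer combination of ballots that contributes $G\hat s_c$ to each active minor candidate $c$. We discard ballots that rank no minor candidate.

\medskip\noindent\textbf{Step 3: nonnegative counts.}
The \emph{orbit} of a ballot is the set of its images under all permutations of the minor candidates. An orbit contributes equally to any two active minor candidates. Indeed, swapping them maps the ballots held by one to those held by the other, and leaves unchanged the part of each ballot above its holder, which determines its weight.

For each ballot with a negative coefficient $-g$, add $g$ copies of its orbit. This gives a multiset $\mathcal L$ of genuine ballots. It contributes to each active minor candidate $c$ the amount $G\hat s_c$ plus a term independent of $c$. Its size $\Lambda$ depends on the program and on $H$, but not on $D$.

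\medskip\noindent\textbf{Step 4: the election.}
Let $H$ be a multiple of $(k+1)(2\ell-2k+7)$, and define the integers
\[
V=\frac{DH^2}{k+1},\qquad K=\frac{2V}{2\ell-2k+7}.
\]
Since $\ell\ge k+2$, we have $V\ge5.5K$. Let $\Lambda_0$ be the number of ballots in $\mathcal L$ that do not begin with $w_1$. The election consists of $\mathcal L$ and the following ballots:
\begin{itemize}
\item enough ballots $[w_1]$ to give $w_1$ exactly $V$ first choices;
\item $V-2K$ ballots $[w_i]$ for each $2\le i\le k-1$;
\item $2K$ ballots $[t_i,w_{i+1}]$ for each $i\le k-2$, $2K$ ballots $[z,y]$, and $2K$ ballots $[c]$ for each minor candidate $c\notin\{t_1,\dots,t_{k-2},z\}$;
\item $3K-\Lambda_0-DH-(k+1)$ ballots $[p]$.
\end{itemize}
The total is $N=(k+1)V-DH-(k+1)$. With the addition $b=Dx$ we get
\[
Q=V-\frac{D(H-x)}{k+1},\qquad 1-\rho_1=\frac{H-x}{H^2},\qquad x_1=x+\frac{x^2}{H-x}.
\]
We will choose the parameters so that
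\begin{equation}\label{eq:small}
\Lambda+DH+k+1<K/2 .
\end{equation}
Then all counts are nonnegative and $V-K/2<Q<V$. So $Q>5K$, and $w_1$ wins the first round. At regular moments before a terminal is eliminated:
\begin{itemize}
\item minor candidates have tallies in $[2K,2.5K)$, and $p$ has a tally in $(2.5K,3K)$;
\item an active leader $w_{i+1}$ has a tally in $[V-2K,V-1.5K)$ while $t_i$ is active, and a tally in $[V,V+\Lambda]$ once $t_i$ is eliminated.
\end{itemize}
Thus the elimination of $t_i$, $i\le k-2$, is followed at once by the election of $w_{i+1}$. Every other round eliminates a minor candidate with least $\hat s_c$.

\medskip\noindent\textbf{Step 5: the parameters.}
Besides \eqref{eq:small}, we need $|\hat s_c-s_c|<1/2$ at each step of a valid run with $0\le x\le M$.

Suppose first that the scores are affine in $x$, and let $Z$ be the sum of the absolute values of all their coefficients. Only $x_1$ occurs, so the error is at most $ZM^2/(H-M)$. Also $\Lambda\le CH$ for a number $C$ that depends only on the program, whereas $K$ is proportional to $DH^2$. A large enough $H$ therefore meets both requirements for every $D\ge1$. If the degree in $X$ is at most $q$, then ballots rank at most $(k-1)+q+1$ candidates and orbits have at most $\ell^{q+1}$ members. So $C=O(Z\ell^{q+1})$, we can take $H$ polynomial in $Z$, $M$ and $\ell$, and the construction takes polynomial time.

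In general, $x_i$ with $i\ge2$ occurs only in monomials that vanish until $t_{k-1}$ is eliminated. By then all leaders have been elected, with $V\le V_i\le V+\Lambda$. For fixed $H$ and $D\to\infty$ we thus have $\rho_i\to\rho_1$, and so
\[
x_i\ \to\ \frac{H^2x}{H^2-H+x},
\]
uniformly over the finitely many inputs and runs. As $H\to\infty$, both this limit and $x_1$ tend to $x$. Choose $H$ so large that the limiting error is below $1/4$ and $DH<K/4$; the latter condition does not depend on $D$. Both requirements then hold for all sufficiently large $D$.

\medskip\noindent\textbf{Step 6: the outcome.}
The scores are integers, and in a valid run the least one is unique. By induction on the rounds, the count stays regular and follows the run until it halts. At that point all $k-1$ leaders have been elected.

If the run accepts, then $y$ has left before $z$, and every minor tally stays below $2.5K$. So $p$ is the last active candidate and takes position $k$. If the run rejects, then $y$ has a tally in $[4K,4.5K)$. This is below the quota and above the tally of $p$. So $p$ is eliminated before $y$ and is not elected. \qed

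\section{Algorithmic Framework: Details}\label{app:decode}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
For $1\le i\le k-1$ and $1\le h\le r$, put $\omega_{i,h}=U2^{(k-1-i)r+h-1}$. With $X_{a,0}=0$, define
\[
x_\varphi=\sum_{h:\varphi(h)<k}\omega_{\varphi(h),h},
\qquad
\xi=x-\sum_{i,h}\omega_{i,h}\,(X_{a_h,i}-X_{a_h,i-1}).
\]
The $x_\varphi$ are distinct multiples of $U$ below $U2^{(k-1)r}$. If $\varphi$ takes only the values $k-1$ and $k$, then $x_\varphi<U2^r$.

For each $i$ define scores $s^{(i)}$ as follows. Give $t_i$ the score $0$, give $a_h$ the score
\[
h+(r+1)\sum_{g=1}^h(2\omega_{i,g}-1-2\xi),
\]
and give all other minor candidates the score $1$. Put $T_0=1$ and $T_i=X_{t_i,k-1}$, and let
\[
s_c^0=\sum_{i=1}^{k-1}(T_{i-1}-T_i)\,s_c^{(i)} .
\]
When the eliminated triggers are exactly $t_1,\dots,t_{i-1}$, for some $i\le k-1$, we have $s_c=s_c^{(i)}$. When all are eliminated, $s_c=F_c$.

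Regard $t_i$ as option $0$ and $a_h$ as option $h$. The scores of the options are distinct modulo $r+1$, and option $0$ is active with score $0$. So the least active score is unique and belongs to an option. This proves the first assertion.

Option $h$ has a lower score than option $h-1$ if $\xi\ge\omega_{i,h}$, and a higher one otherwise. The best of all options is therefore the largest $h$ with $\omega_{i,h}\le\xi$, or option $0$ if there is no such $h$.

On input $x_\varphi+\xi_0$, we show by induction that the run removes the terms of $x_\varphi$ from $\xi$ in decreasing order. While $s^{(i)}$ applies, $\xi$ is the sum of $\xi_0$ and the terms not yet removed, all of which have first index at least $i$. If the largest is $\omega_{i,h}$, then $\omega_{i,h}\le\xi<2\omega_{i,h}$. Candidate $a_h$ is still active, so she is eliminated and this term is removed. If no term with first index $i$ is left, then $\xi<\omega_{i,1}$ and $t_i$ is eliminated. The run thus produces $\varphi$ and leaves $\xi=\xi_0$.
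\end{proof}

\section{Theoretical Analysis of Selfish Strategies: Details}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

\emph{Upper bound.} Let $d=2^{k-2}$. Fix an open state that is reached, and take its numerators from Lemma~\ref{lem:states}. For each integer $b\ge0$, record the candidate with the least numerator. Also record which numerator is largest among the candidates and the quota, with the quota losing ties. When $b$ reaches the state, these two records determine the decision there.

Suppose that two symbols alternate along $d+2$ additions in one record. Ties have a fixed priority, so a difference $f$ of their numerators is alternately nonpositive and positive. For small $\eta>0$ the polynomial $f-\eta$ then changes sign $d+1$ times, which is impossible. Each record therefore changes fewer than $\lambda_d(n+1)$ times.

If $b$ is a reversal, the counts for $b$ and $b+1$ first differ at an open state that both reach. One of its records changes between $b$ and $b+1$. Summing over the $O(k^n)$ states proves the bound.

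\medskip\noindent\emph{Lower bound.} Put $r=n-2k-1$, $\nu=\lfloor n/(4k)\rfloor$ and $m=\env_{k-1}(\nu)$. There are polynomials $f_1,\dots,f_\nu$ of degree at most $k-1$ and points $\xi_1<\dots<\xi_m$ such that the minimum at $\xi_i$ is attained by a unique $f_{j_i}$, with $j_i\ne j_{i+1}$. These are strict inequalities. After a small perturbation, an affine change of variable and a scaling, the $f_j$ have integer coefficients and the $\xi_i$ are integers in some interval $[0,U)$. By averaging, there is a coloring $\kappa:\{1,\dots,\nu\}\to\{0,1\}$ with $\kappa(j_i)\ne\kappa(j_{i+1})$ for at least $(m-1)/2$ indices $i$.

Split $a_1,\dots,a_r$ into two sets $C_0,C_1$ whose sizes differ by at most one. Call a set $S\subseteq C_0\cup C_1$ \emph{good} if $|S\cap C_0|$ and $|S\cap C_1|$ are both even and at least $\nu$. For each good $S$, fix an injection $\iota_S:\{1,\dots,\nu\}\to S$ with $\iota_S(j)\in C_{\kappa(j)}$.

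Apply Lemma~\ref{lem:decode} with the following final scores, where $S$ is the set of currently active $a_h$.
\begin{itemize}
\item If $S$ is good, then $\iota_S(j)$ has score $f_j(\xi)$, and everyone else has score $f_1(\xi)+1$.
\item If $S$ is not good, one terminal has score $0$ and everyone else has score $1$. That terminal is $y$ if $|S\cap C_1|$ is odd, and $z$ otherwise.
\end{itemize}
The indicator of each $S$ is an integer polynomial in the variables $X_{a_h,k-1}$. Since $\xi$ is affine, a monomial of $f_j(\xi)$ that contains $x^e$ contains at most $k-1-e$ other variables. Hence the program is admissible.

Suppose that $S=\varphi^{-1}(k)$ is good. On input $x_\varphi+\xi_i$, the run produces $\varphi$ and then eliminates $\iota_S(j_i)$. This makes one of the two intersections odd, so the next step halts. The run is valid, and it accepts exactly when $\kappa(j_i)=1$. Apply Lemma~\ref{lem:sim} with $M=U2^{(k-1)r}$. Each such $\varphi$ gives at least $(m-1)/2$ reversals in $[Dx_\varphi,D(x_\varphi+U))$, and these intervals are disjoint.

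For a uniformly random $\varphi$, the two intersection sizes are independent binomial variables with success probability $1/k$ and means $n/(2k)-O(1)$. Each is even with probability tending to $1/2$, and at least $\nu$ with probability tending to $1$. Therefore
\[
R(n,k)\ \ge\ \bigl(\tfrac18-o(1)\bigr)\,k^{n-2k-1}(m-1).
\]
The remaining assertions follow from the stated bounds on $\lambda_d$ and $\env_d$, since $\env_d$ is nondecreasing in $d$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\emph{Upper bound.} If $b<b'$ have different fates and $b$ is $\varepsilon$-stable, then $b'-b>\varepsilon N$, because the extra ballots $[p]$ would otherwise be a permitted error. Every losing addition is below $(N+k+1)/k\le2N$. One of $b_{t-1},b_t$ is losing, so $(t-1)\varepsilon N<2N$. Thus $R_\varepsilon(k)<1+2/\varepsilon$.

\medskip\noindent\emph{Lower bound.} Let $h\ge1$ and $J=2h+1$. We first use rational ballot masses and the quota $\bar Q=(N+b)/(k+1)$. At the end we pass to integers and to the true quota.

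\medskip\noindent\textbf{Parameters.}
Put $u_1=2$, $u_2=3$ and $u_{j+2}=2u_j$. Then
\[
\tfrac43\le u_{j+1}/u_j\le\tfrac32,\qquad \sum_{i\le j}u_i<4u_j,\qquad u_J=2^{h+1}.
\]
Put $\gamma=2^{-J-1}/(200(k+1))$ and $d_j=\gamma\bigl(2^{J-j+1}-(3/2)^{J-j}\bigr)$ for $1\le j\le J$. Summing geometric series gives
\begin{equation}\label{eq:gap}
d_j-\sum_{i>j}d_i=\gamma(3/2)^{J-j},\qquad \sum_jd_j<\frac1{200(k+1)} .
\end{equation}

\medskip\noindent\textbf{Candidates.}
We use $p$, leaders $w_1,\dots,w_{k-1}$, and for each stage $j\le J$ a \emph{gate} $g_j$ and two \emph{referees} $c_j^+,c_j^-$. There are also an odd and an even \emph{pool}, each consisting of $2^h$ candidates numbered from $0$.

The binary digits of a pool member, starting from the least significant, are indexed by the stages $j\le2h$ of that pool's parity, in increasing order. We read digits as signs. Let $P(j,\sigma)$ be the set of members of the pool of stage $j$ whose digit $j$ is $\sigma$.

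For a subset $P$ of a pool, the symbol $\langle P\rangle$ in a ballot means that its mass is divided equally among $2^h$ rankings. For each member $a$ of the pool we use the ranking $a\oplus0,a\oplus1,\dots,a\oplus(2^h-1)$, restricted to $P$, where $\oplus$ is bitwise exclusive or.

Suppose that the active members of $P$ are exactly the pool members with prescribed values of the first few digits. The top active choice in the ranking for $a$ then agrees with $a$ on all the other digits. If some digit is free, the second active choice differs from the first only in the first free digit; call it the \emph{twin} of the first. Consequently:
\begin{enumerate}
\item[($*$)] The mass is shared equally by the active members. If those with one value of the first free digit are eliminated, in any order, each passes her whole share to her twin.
\end{enumerate}

\medskip\noindent\textbf{Ballots.}
Let $V=1000u_J$. The number $\tau_0\in(0,1)$ is fixed below.
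\begin{enumerate}
\item Mass $100\cdot2^hu_1$ of $[\langle\text{odd pool}\rangle]$, and mass $100\cdot2^hu_2$ of $[\langle\text{even pool}\rangle]$.
\item For each $j\le2h$ and each sign $\sigma$, total mass $95u_j$. Of this, $15u_j$ is $[c_j^\sigma,c_j^{-\sigma}]$, another $u_j/10$ is $[c_j^\sigma,\langle P(j,-\sigma)\rangle]$, and the rest is $[c_j^\sigma]$.
\item Mass $95u_J$ of $[c_J^+,c_J^-]$, mass $95u_J$ of $[c_J^-]$, and mass $170u_J$ of $[p]$.
\item For each $j\le J$, total mass $90u_j$. For each $i<j$ and each sign $\sigma$, mass $u_jd_i/10$ of it is $[g_j,\langle P(i,\sigma)\rangle,c_j^\sigma]$. Mass $\tau_0u_j/10$ is $[c_j^-]$, and the rest is $[g_j]$.
\item For each $j\le J$, mass $u_j/10$ of $[w_1,c_j^+]$. Single-choice ballots bring every leader to exactly $V$ first choices.
\end{enumerate}
Items 1--4 have total mass less than $1540u_J$, and this total does not depend on $\tau_0$. For $0\le b\le10u_J$ it follows that
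\[
333u_J<\bar Q<V-\frac{450u_J}{k+1}.
\]
So the leaders win the first $k-1$ rounds. Let $\tau(b)=1-\bar Q/V$, and set $\tau_0=\tau(5u_J)$. As $b$ runs over $[0,10u_J]$, the decreasing affine function $\tau(b)-\tau_0$ takes every value of modulus at most $1/(200(k+1))$.

By \eqref{eq:gap}, each sign vector $(\sigma_1,\dots,\sigma_J)$ therefore has a rational addition $b\in[0,10u_J]$ with
\[
\tau(b)-\tau_0=\sum_j\sigma_jd_j .
\]
Also by \eqref{eq:gap}, these sums are ordered lexicographically by their sign vectors. So $\sigma_J$ alternates along the $2^J$ additions. We show that $p$ wins exactly when $\sigma_J=+$.

\medskip\noindent\textbf{The count.}
We claim that the following holds at the start of stage $j$.
\begin{itemize}
\item The gates and referees that have left are exactly those of earlier stages.
\item The active pool members are those whose digits $i<j$ equal $\sigma_i$. Within each pool they have equal tallies.
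\item From item 1, members of the pool with the parity of $j$ hold $100u_j$ each, and members of the other pool hold $100u_{j+1}$ each.
\end{itemize}
This is true for $j=1$. The other items send total mass less than $u_j$ to the pools through stage $j$. Gates and referees of later stages hold at least $89u_{j+1}>118u_j$, and $p$ holds between $170u_J$ and $180u_J$. Stage $j$ runs as follows.

\begin{enumerate}
\item[(i)] The gate $g_j$ holds at most $90u_j$, and everyone else holds at least $95u_j$. So $g_j$ is eliminated.

\item[(ii)] Her ballots through $P(i,\sigma)$ reach $c_j^\sigma$ if $\sigma=-\sigma_i$. Otherwise they are shared equally within a pool, by ($*$). Both referees now hold between $95u_j$ and $96u_j$, while all others hold at least $100u_j$. The tally of $c_j^+$ minus that of $c_j^-$ is
\[
\frac{u_j}{10}\Bigl(\tau(b)-\tau_0-\sum_{i<j}\sigma_id_i\Bigr)=\frac{u_j}{10}\sum_{i\ge j}\sigma_id_i .
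\]
By \eqref{eq:gap}, this has sign $\sigma_j$ and modulus at least $u_j\gamma(3/2)^{J-j}/10\ge\gamma u_J/10$. So $c_j^{-\sigma_j}$ is eliminated.

\item[(iii)] Suppose that $j\le2h$. The other referee rises to between $110u_j$ and $111u_j$. Each active member of $P(j,\sigma_j)$ gains the same amount, at least $u_j/(10\cdot2^{h-1})$. The active members of $P(j,-\sigma_j)$ gain nothing and hold at most $101u_j$, so they have the least tallies. By ($*$), none of them gains from the elimination of another. They are therefore all eliminated, in any order, and each survivor's share of item 1 doubles to $100u_{j+2}$.

\item[(iv)] Still for $j\le2h$, the remaining referee holds at most $111u_j$ and all others hold more than $118u_j$. She is eliminated, and her ballots rank no active candidate. The claim now holds for stage $j+1$.
\end{enumerate}

After step (ii) of stage $J$, the active candidates are $p$, one referee, and one member of each pool. The pool members never hold more than $151u_J$. If $\sigma_J=+$, the referee never holds more than $96u_J$, so $p$ is the last active candidate and is elected. If $\sigma_J=-$, the referee holds between $190u_J$ and $192u_J$ and outlasts $p$, who is not elected. No candidate other than a leader ever holds more than $200u_J$, so none reaches the quota.

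\medskip\noindent\textbf{Stability.}
Apart from the immaterial order of the leaders' wins and the order within step (iii), every comparison above has slack at least $\gamma u_J/10$. Multiply all masses, additions and $u_j$ by a common factor, so that the ballot counts and additions are integers and $\varepsilon N\ge1$. Now add or delete at most $\varepsilon N$ ballots, and use the true quota $Q$. Then $|Q-\bar Q|\le2\varepsilon N$.

The unaltered ballots rank leaders only in first place. So each leader's tally stays within $\varepsilon N$ of $V$ until she wins. If $w_1$ wins with tally $V_1$, her transfer value differs from $\tau(b)$ by at most $3\varepsilon N/V_1$. The only unaltered ballots that survive a leader's election are those held by $w_1$, and there are at most $V_1$ of them. Hence, after the leaders have won, and for any given set of active candidates, every tally is within $4\varepsilon N$ of its value in the analysis above.

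By induction on the rounds, all comparisons are preserved if $8\varepsilon N<\gamma u_J/10$. Since $N<1000(k+1)u_J$, this holds whenever $\varepsilon\le\eta_k2^{-J}$, where $\eta_k>0$ depends only on $k$. Given a small $\varepsilon$, take the largest odd $J$ with this property. We obtain $2^J\ge\eta_k/(4\varepsilon)$ additions that are $\varepsilon$-stable and have alternating fates, in an election with $2^{h+1}+3J+k=O(\varepsilon^{-1/2})$ candidates. \qed

\end{document}
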